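\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y}
\newcommand{\X}{\mathcal X}
\newcommand{\oH}{\overline H}
\newcommand{\uH}{\underline H}
\newcommand{\eps}{\varepsilon}

\title{Risk-Sensitive POMDPs with Sums of Exponentials in the Long Run:\\ Growth Rates, Break-Even Premiums and a Bramson Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Partially Observable Markov Decision Process whose utility is a sum of exponentials can be solved by running one filter for each exponential. We ask whether these filters decouple when the horizon $N$ grows and there is no discounting. They do not. For positive transition probabilities, and apart from ties, we find the sign and the growth rate of the value for every signed sum of exponentials of several running costs. For an S-shaped utility such as $\sinh$, the premium at which the controller breaks even is $\kappa N+O(\log N)$, where $\kappa$ is given by R\'enyi divergences between two tilted laws of the observations. If the cost is observed, the premium is a weighted average of two classical risk-sensitive values, up to $O(1)$. If the cost is hidden, that formula can fail and a logarithmic term can appear. Under a regularity assumption we determine this term exactly. On an open set of finite models it carries Bramson's constant $3/2$, and with a continuum of actions every constant in $(0,3/2]$ occurs.
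\end{abstract}

\section{Introduction}

In a Partially Observable Markov Decision Process (POMDP), a hidden process $(S_n)$ is steered by actions $(A_n)$ that may depend only on signals $(Y_n)$. A risk-sensitive controller with utility function $U$ looks for a policy $\pi$ that minimizes
\[
\E^\pi[U(R_N)],\qquad R_N=\sum_{n=0}^{N-1}C(S_n,A_n,S_{n+1}).
\]
For an exponential utility, the long-run behavior is described by the optimal risk-sensitive average cost
\begin{equation}\label{gamma}
\gamma(\lambda)=\lim_{N\to\infty}\frac1N\inf_\pi\frac1\lambda\log\E^\pi\big[e^{\lambda R_N}\big].
\end{equation}
This criterion goes back to Howard and Matheson (1972). Under partial observation it was studied by Fleming and Hern\'andez-Hern\'andez (1997) and by Cavazos-Cadena and Hern\'andez-Hern\'andez (2005).

\medskip
General utilities with hidden costs lead to an infinite-dimensional state (B\"auerle and Rieder, 2017). Afsardeir, Kapetanis, Laschos and Obermayer (2018) showed that for a \textbf{sum of exponentials} it is enough to keep one filter and one accumulated cost per term. Their main motivation is that such sums can be S-shaped, as prospect theory requires. They also allow a different running cost in each term. The undiscounted long-run problem is excluded from their work, and it raises a natural question. \emph{Do the exponentials decouple in the long run, so that the numbers $\gamma(\lambda)$ determine the answer, or does the joint evolution of the filters still matter?}

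\medskip
The long-run results for non-exponential utilities that we know concern completely observable models in which a single asymptotic risk attitude governs the problem (B\"auerle and Rieder, 2014; Cavazos-Cadena and Hern\'andez-Hern\'andez, 2016; Stettner, 2023). Shen, Obermayer and Stannat (2014) allow mixed risk attitudes, but they apply a risk map one step at a time, which is a different criterion. Without control, the break-even premium for a difference of two exponentials is a weighted average of two exponential certainty equivalents (Gerber, 1985; see also Mu, Pomatto, Strack and Tamuz, 2024). With control, one policy has to serve terms that prefer different actions. To our knowledge this case has not been treated, even under complete observation.

\subsection{Our Contribution}

Theorem \ref{thm1} gives the sign and the growth rate of the value for arbitrary signed sums of exponentials, apart from ties. The positive terms interact through convex combinations of their running costs on the information space. Each negative term interacts with the positive ones through affine combinations that lie outside the simplex.

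\medskip
We then consider an increasing sum of exponentials with extreme exponents $a>0>-b$. Its \textbf{break-even premium} $\Pi_N$, also called the zero-utility premium, is defined by
\begin{equation}\label{premium}
\inf_\pi\E^\pi[U(R_N-\Pi_N)]=U(0).
\end{equation}
If the two extreme exponentials decoupled, the premium per step would be
\[
\kappa_0=\frac{a\gamma(a)+b\gamma(-b)}{a+b}.
\]
Theorem \ref{thm2} shows that $\Pi_N=\kappa_0N+O(1)$ when the cost is observed. In general $\Pi_N=\kappa N+O(\log N)$, where $\kappa\ge\kappa_0$ is given by an optimization over R\'enyi orders $q\ge1$. When the optimal order $q$ exceeds $1$ and the Bellman equation is regular there, Theorem \ref{thm3} gives
\[
\Pi_N=\kappa N+\frac32\cdot\frac{\sigma^2}{D}\cdot\frac{\log N}{q(a+b)}+O(1).
\]
Here $\sigma^2$ is the variance per step of the log-likelihood ratio of the two filters, and $D$ is the curvature of the optimized growth rate. For finitely many actions and a unique optimal action, the two typically coincide. The correction is then the one found by Bramson (1978) for branching Brownian motion, although nothing branches here. Section 4 exhibits three POMDPs that share the whole function $\gamma$ and have three different values of $\kappa$.

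\begin{remark}
Several ideas are borrowed. The potential used for the positive terms comes from approachability (Blackwell, 1956; Shimkin and Shwartz, 1993). The formula for $\kappa$ resembles strong converse exponents in hypothesis testing (Han and Kobayashi, 1989; Hayashi, 2009). Lemma \ref{hull} is in the spirit of Alexander (1997), and the rotation in Theorem \ref{thm2} adapts the cycle lemma of Dvoretzky and Motzkin (1947). Barriers in a logarithmically shifted frame were used by Hamel, Nolen, Roquejoffre and Ryzhik (2013). Gurel-Gurevich, Peres and Zeitouni (2014) showed, for a different problem, that control can change the polynomial exponents of a random walk.
\end{remark}

Section 2 sets up the model and treats general sums of exponentials. Section 3 treats the premium. Section 4 works out a tiger-type example, and Section 5 discusses what remains open.

\section{Long-run RSPOMDPs for sums of exponentials}

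\subsection{The original setting}

The hidden state $S_0\in\mathcal S$ has law $\theta_0$. After the action $u\in\A$, the state moves from $s$ to $s'$ with probability $P(s'|s,u)$, and the signal $y\in\Y$ is emitted with probability $Q(y|s')$. Policies are deterministic functions of the past actions and signals. There are $k$ running costs $C^i(s,u,s')$, with accumulated values $R^i_N$. The following holds throughout.

\begin{assumption}~
\begin{enumerate}
\item $\mathcal S$ and $\Y$ are finite, $\A$ is a compact metric space, and $P$ and $C^i$ are continuous in the action.
\item All transition probabilities are positive, and every signal has positive probability in some state.
\end{enumerate}
\end{assumption}

Given nonzero weights $w_i$ and risk parameters $\lambda_i$, the value is
\[
V_N=\inf_\pi\E^\pi\Big[\sum_{i=1}^kw_ie^{\lambda_iR_N^i}\Big].
\]
We put $I_\pm=\{i:\pm w_i>0\}$. The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ never depend on the horizon, the policy or the history.

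\subsection{Words and codes}

A \emph{word} of length $n$ is a sequence $h=(u_0,y_1,\dots,u_{n-1},y_n)$, and $h_{\le t}$ is its prefix of length $t$. Define
\[
M_i(u,y)[s,s']=e^{\lambda_iC^i(s,u,s')}P(s'|s,u)Q(y|s'),\qquad
Z_i(h)=\theta_0M_i(u_0,y_1)\cdots M_i(u_{n-1},y_n)\mathbf 1 .
\]
Thus $Z_i(h)$ is the total mass of the $i$-th unnormalized filter. Any two rows of $M_i(u,y)$ agree entrywise up to a bounded factor, and the row sums are bounded above and below. Hence there is $K>1$ such that, for all words $h$ and $g$,
\begin{equation}\label{qm}
K^{-1}\le\frac{Z_i(hg)}{Z_i(h)Z_i(g)}\le K,\qquad K^{-|h|}\le Z_i(h)\le K^{|h|}.
\end{equation}
For the same reason, a change of $\theta_0$ changes $Z_i(h)$ by a factor of at most $K$.

\medskip
Let $\pi_n$ be the set of the $|\Y|^n$ words of length $n$ that a policy $\pi$ generates. A \emph{code} of length $n$ is a nonempty subset $G$ of some $\pi_n$. We write $G_t$ for the set of its prefixes of length $t$, and we put
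\[
Z_i(G)=\sum_{h\in G}Z_i(h),\qquad z(G)=(\log Z_i(G))_{i\le k}.
\]
In particular $\E^\pi[e^{\lambda_iR^i_n}]=Z_i(\pi_n)$. The concatenation of two codes is a code. A code is \emph{homogeneous} if each $\log Z_i$ varies by at most $1$ on it.

\medskip
For $p\in\R^k$ with $\sum p_i=1$, put $Z^p=\prod_iZ_i^{p_i}$ and
\[
\uH_n(p)=\inf_\pi\log\sum_{h\in\pi_n}Z^p(h),\qquad \oH_n(p)=\sup_\pi\log\sum_{h\in\pi_n}Z^p(h).
\]
By \eqref{qm}, both sequences are additive in $n$ up to $\|p\|_1\log K$. So there are numbers $\uH(p)$ and $\oH(p)$ with
\begin{equation}\label{fekete}
|\uH_n(p)-n\uH(p)|\le\|p\|_1\log K,\qquad|\oH_n(p)-n\oH(p)|\le\|p\|_1\log K .
\end{equation}
Both functions are Lipschitz, and $\oH$ is convex. They are ordinary single-exponential growth rates for the completely observable process of Afsardeir et al., in which the $k$ reconstructed costs are combined with coefficients $p_i\lambda_i$.

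\subsection{Growth rate and first theorem}

If $I_+$ is empty, then $V_N\asymp-\max_je^{N\oH(e_j)}$ by \eqref{fekete}, where $e_j$ is the $j$-th unit vector. So let $I_+$ be nonempty, and let $\Delta_+$ be the set of probability vectors supported on it. For $j\in I_-$ and $\mu\in[0,\infty)^{I_+}$, put $p^j(\mu)=e_j+\sum_i\mu_i(e_j-e_i)$ and $|\mu|=\sum_i\mu_i$. Define
\[
\rho_+=\max_{p\in\Delta_+}\uH(p),\qquad\rho_-=\max_{j\in I_-}\ \inf_\mu\oH(p^j(\mu))\in[-\infty,\infty).
\]

\begin{theorem}\label{thm1}
The following holds.
\begin{enumerate}[label=\alph*)]
\item If $\rho_+>\rho_-$, then $V_N=e^{N\rho_++o(N)}$.
\item Let $\rho_->\rho_+$. Suppose that $\oH(p^j(\mu))\to\infty$ as $|\mu|\to\infty$ for some $j$ that attains $\rho_-$. Then $V_N=-e^{N\rho_-+o(N)}$.
\end{enumerate}
\end{theorem}

The extra condition in b) excludes only a tie, namely a direction in which the asymptotic slope of this convex function is exactly zero. Some condition is needed, since the sign of $w_1e^{R_N}+w_2e^{R_N}$ depends on the weights.

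\medskip
The proof rests on two lemmas. For a code $G$, let $\nu$ be the uniform distribution on $G$, and let $\nu(g)$ be the mass of the words with prefix $g$. For $h\in G$ put
\[
\psi^i_h(t)=\log Z_i(h_{\le t})-\log\nu(h_{\le t}).
\]

\begin{lemma}\label{extract}
Let $G$ have length $n$, let $\emptyset\ne E\subseteq G$, and let $0\le t_1\le t_2\le n$. There is a code $G'$, made of segments $(t_1,t_2]$ of words in $E$, such that for all $i$ and all $l\le t_2-t_1$,
\begin{align*}
\log Z_i(G'_l)&\le\max_{h\in E}\big[\psi_h^i(t_1+l)-\psi_h^i(t_1)\big]+\log K,\\
\log Z_i(G')&\ge\min_{h\in E}\big[\psi_h^i(t_2)-\psi_h^i(t_1)\big]+\log\nu(E)-\log K .
\end{align*}
\end{lemma}

\begin{proof}
Choose a prefix $g$ of length $t_1$ with $\nu(E|g)\ge\nu(E)$, and let $G'=\{g':gg'\in E_{t_2}\}$. Suppose that $g'\in G'_l$ and that $h\in E$ begins with $gg'$. By \eqref{qm}, $Z_i(g')$ is within a factor $K$ of
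\[
\frac{\nu(gg')}{\nu(g)}\exp\big(\psi^i_h(t_1+l)-\psi^i_h(t_1)\big).
\]
The sum of $\nu(gg')/\nu(g)$ over $g'\in G'_l$ lies in $[\nu(E),1]$, which gives both bounds.
\end{proof}

Let $\mathcal Z_n$ be the set of vectors $z(G)$ for homogeneous codes $G$ of length $n\ge2$. Let $\mathcal K_n$ be its closed convex hull, which is compact.

\begin{lemma}\label{hull}~
\begin{enumerate}[label=\alph*)]
\item If $\sum p_i=1$, then $\max_{z\in\mathcal K_n}p\cdot z\ge n\oH(p)-O(\|p\|_1\log n)$.
\item Every point of $\mathcal K_n$ lies within $O(\log n)$ of a point of $\mathcal Z_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{ad a)} Take a policy that is nearly optimal for $\oH_n(p)$. Split $\pi_n$ into $O(n^k)$ homogeneous codes according to the integer parts of the $\log Z_i$. One of them, say $G$, carries a fraction $\gtrsim n^{-k}$ of $\sum_hZ^p(h)$. Since $\sum p_i=1$, we have $p\cdot z(G)=\log\sum_{h\in G}Z^p(h)+O(\|p\|_1)$. Now use \eqref{fekete}.

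\smallskip
\emph{ad b)} We first treat midpoints. Let $G^1,G^2$ be homogeneous of length $n$, and let $G=G^1G^2$. Then $\psi_h(2n)=z(G^1)+z(G^2)+O(1)$ for all $h\in G$. Discard the words that contain a step of conditional $\nu$-probability below $1/(4n|\Y|)$. This removes mass at most $1/2$. For the remaining words, the increments of $\psi_h$ are $O(\log n)$.

The theorem of Hobby and Rice (1965) states that, given $m$ integrable functions on an interval, some union of at most $m+1$ subintervals carries exactly half of each integral. Apply it to the constant $1$ and to the derivatives of the linearly interpolated $\psi_h^i$. Round the endpoints, and add or remove $O(1)$ unit intervals. This gives $O(1)$ integer intervals of total length $n$, over which the increments of $\psi_h$ add up to $\frac12\psi_h(2n)+O(\log n)$.

For each $h$, record these intervals, the integer parts of $\psi_h$ at their endpoints, and the integer parts of the $\log Z_i$ on the corresponding segments. There are $n^{O(1)}$ possible records, so one record is shared by a set $E$ with $\nu(E)\ge n^{-O(1)}$. Apply Lemma \ref{extract} to each interval and concatenate the results. We obtain a code $G'$ of length $n$ with
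\[
z(G')=\tfrac12\big(z(G^1)+z(G^2)\big)+O(\log n).
\]
Each $\log Z_i$ varies by $O(1)$ on $G'$. So the same formula holds for a homogeneous subcode that contains a fixed fraction of its words.

Thus midpoints of points of $\mathcal Z_n$ lie within some $\delta=O(\log n)$ of $\mathcal Z_n$. A dyadic convex combination of two points is obtained by repeatedly averaging with one of them, so it lies within $\delta+\delta/2+\dots\le2\delta$ of $\mathcal Z_n$. By continuity and Carath\'eodory's theorem, all of $\mathcal K_n$ lies within distance $2k\delta$ of $\mathcal Z_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $V_N^+=\inf_\pi\sum_{i\in I_+}w_iZ_i(\pi_N)$. We proceed in three steps.

\begin{enumerate}[wide]
\item \emph{The positive terms.} For $p\in\Delta_+$ we have $Z^p\le\max_{i\in I_+}Z_i$, so $V_N^+\gtrsim e^{N\rho_+}$. For the converse, let $L=\lceil N^{1/3}\rceil$ and $\eta=L^{-2}$. For $i\in I_+$ define
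\[
\Psi(h)=\Big(\sum_{i'\in I_+}Z_{i'}(h)^\eta\Big)^{1/\eta},\qquad p_i(h)=\frac{Z_i(h)^\eta}{\Psi(h)^\eta}.
\]
For a word $g$ of length $L$, \eqref{qm} and Hoeffding's lemma give
\[
\Psi(hg)\le K\Psi(h)\Big(\sum_ip_i(h)Z_i(g)^\eta\Big)^{1/\eta}\le Ke^{(\log K)^2/2}\,\Psi(h)\,Z^{p(h)}(g).
\]
Play in blocks of length $L$. After the history $h$, use a policy for which $\sum_gZ^{p(h)}(g)\le2Ke^{L\rho_+}$; it exists by \eqref{fekete}. Each block then multiplies $\sum_h\Psi(h)$ by $O(e^{L\rho_+})$. The initial value is at most $k^{1/\eta}$, the last incomplete block costs a factor $e^{O(L)}$, and $Z_i\le\Psi$. Hence
\begin{equation}\label{plus}
\log V_N^+=N\rho_++O(N^{2/3}).
\end{equation}

\item \emph{A lower bound.} Fix a real number $\rho>\rho_-$. For $j\in I_-$ choose $\mu$ with $\oH(p^j(\mu))\le\rho$. For each word there are two cases. Either $|w_j|Z_j\le w_iZ_i/(2k)$ for some $i\in I_+$, or $Z_j/Z_i\gtrsim1$ for all $i\in I_+$. In the second case $Z_j\lesssim Z^{p^j(\mu)}$. Summing over words and over $j$ gives
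\[
\tfrac12V_N^+-O(e^{N\rho})\le V_N\le V_N^+ .
\]
With \eqref{plus}, this proves a). In case b) it gives $V_N\ge-e^{N\rho_-+o(N)}$.

\item \emph{A policy for b).} Fix $\eps>0$ with $\rho_--2\eps>\rho_+$. A convex function that tends to infinity grows at least linearly. So for small $\delta>0$ we have $\inf_\mu[\oH(p^j(\mu))-2\delta|\mu|]\ge\rho_--\eps/2$. For large $L$, the minimax theorem and Lemma \ref{hull}a) give
\begin{align*}
\max\{z_j:\ z\in\mathcal K_L,\ z_j-z_i\ge\delta L\text{ for all }i\in I_+\}
&=\inf_\mu\max_{z\in\mathcal K_L}\big[p^j(\mu)\cdot z-\delta L|\mu|\big]\\
&\ge L(\rho_--\eps/2)-O(\log L).
\end{align*}
By Lemma \ref{hull}b), we can therefore fix $L$ and a code $G$ of length $L$ such that $J=Z_j(G)/K$ satisfies
\[
J\ge e^{L(\rho_--\eps)},\qquad KZ_i(G)\le J/2\quad(i\in I_+).
\]
Let $m=\lfloor N/L\rfloor$. Repeat the policy of $G$ as long as the completed blocks belong to $G$. After the first block outside $G$, or after $m$ blocks, switch to a nearly optimal policy for $V^+$. By \eqref{qm} and \eqref{plus}, we have $Z_j(\pi_N)\gtrsim J^m$, while for $i\in I_+$
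\[
Z_i(\pi_N)\lesssim\sum_{l=0}^m(J/2)^le^{(m-l)L(\rho_--2\eps)}=o(J^m).
\]
Hence $-V_N\gtrsim e^{N(\rho_--\eps)}$ for large $N$. Since $\eps$ is arbitrary, b) follows.\qedhere
\end{enumerate}
\end{proof}

\section{S-shaped utility functions}

\subsection{Notation and Assumptions}

From now on there is one running cost $C$. The utility $U(t)=\sum_iw_ie^{\lambda_it}$ is strictly increasing, its exponents are distinct, and the extreme ones are $a>0$ and $-b<0$. The function $m\mapsto\inf_\pi\E^\pi[U(R_N-m)]$ is continuous and strictly decreasing from $+\infty$ to $-\infty$. So \eqref{premium} has a unique solution $\Pi_N$.

Let $Z_+$ and $Z_-$ be the filter masses for the exponents $a$ and $-b$, both multiplied by $e^{-a\gamma(a)|h|}$. Section 2 applies to this pair, after enlarging $K$. The normalization and \eqref{fekete} give
\begin{equation}\label{norm}
K^{-1}\le\inf_\pi Z_+(\pi_n)\le K\qquad\text{for all }n.
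\end{equation}
Define $\Lambda(h)=\log(Z_-(h)/Z_+(h))$ and
\begin{equation}\label{Phi}
\Phi(q)=\lim_{n\to\infty}\frac1n\log\sup_\pi\sum_{h\in\pi_n}Z_+(h)^{1-q}Z_-(h)^q,\qquad
v=\inf_{q\ge1}\frac{\Phi(q)}q,\qquad\kappa=-\frac v{a+b}.
\end{equation}
The logarithm of the sum is $q-1$ times the R\'enyi divergence of order $q$ between the measures $Z_-$ and $Z_+$ on $\pi_n$. Since $\Phi(1)=-(a+b)\kappa_0$, we have $\kappa\ge\kappa_0$. By convexity, the inequality is strict exactly when $\Phi'(1+)<\Phi(1)$.

Comparing the behavior at $\pm\infty$, we find $c>0$ with
\[
c^{-1}e^{at}-ce^{-bt}\le U(t)-U(0)\le ce^{at}-c^{-1}e^{-bt}\qquad(t\in\R).
\]
Inserting this in \eqref{premium} yields
\begin{equation}\label{ratio}
(a+b)\Pi_N=-\ell_N+O(1),\qquad\text{where}\quad\ell_N=\sup_\pi\log\frac{Z_-(\pi_N)}{Z_+(\pi_N)} .
\end{equation}

\subsection{Linear term and second theorem}

We say that the cost is \emph{observed} if $R_n$ agrees, up to a uniformly bounded error, with a function of the actions and signals up to time $n$. This includes completely observable models.

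\begin{theorem}\label{thm2}
The following holds.
\begin{enumerate}[label=\alph*)]
\item For $N\ge2$, we have $\kappa N-O(1)\le\Pi_N\le\kappa N+O(\log N)$.
\item If the cost is observed, then $\Pi_N=\kappa_0N+O(1)$.
\end{enumerate}
\end{theorem}

Our policies are of stop-loss type. They gamble while the history follows a code, and they are purely risk-averse afterwards.

\begin{lemma}\label{stop}
For every code $G$ of length $N$, we have $e^{\ell_N}\gtrsim Z_-(G)\big/\sum_{t=0}^NZ_+(G_t)$.
\end{lemma}

\begin{proof}
Follow the policy of $G$ while the history is a prefix of a word in $G$. After the first exit, switch to a policy whose $Z_+$-mass over the remaining steps is at most $2K$; see \eqref{norm}. By \eqref{qm}, the words that exit at time $t+1$ have total $Z_+$-mass $O(Z_+(G_t))$. The resulting policy also satisfies $Z_-(\pi_N)\ge Z_-(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
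\emph{ad a)} For $q\ge1$, Jensen's inequality and \eqref{fekete} give
\[
Z_+(\pi_N)\Big(\frac{Z_-(\pi_N)}{Z_+(\pi_N)}\Big)^q\le\sum_{h\in\pi_N}Z_+(h)^{1-q}Z_-(h)^q\le K^{2q-1}e^{N\Phi(q)} .
\]
By \eqref{norm}, it follows that $\ell_N\le vN+2\log K$.

For the converse, the minimax theorem and Lemma \ref{hull}a) give
\[
\max_{z\in\mathcal K_N}\min(z_-,z_--z_+)=\inf_{q\ge1}\frac1q\max_{z\in\mathcal K_N}\big[(1-q)z_++qz_-\big]\ge vN-O(\log N).
\]
By Lemma \ref{hull}b), there is a homogeneous code $G$ of length $N$ such that $z=z(G)$ satisfies
\begin{equation}\label{good}
z_-\ge\max(0,z_+)+vN-O(\log N).
\end{equation}
The prefixes of $G$ may have too much $Z_+$-mass, so we rotate the code. Put $\tilde\psi_h(t)=\psi^+_h(t)-tz_+/N$, and note that $|\tilde\psi_h(N)|\le1$. Let $\tau(h)$ be a time at which $\tilde\psi_h$ is maximal. Choose $E\subseteq G$ with $\nu(E)\ge N^{-O(1)}$ on which $\tau$ and the integer parts of $\psi_h^\pm(\tau)$ are constant. Let $G^1$ and $G^2$ be the codes that Lemma \ref{extract} gives for $(0,\tau]$ and $(\tau,N]$, and put $G'=G^2G^1$.

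For $t\le N-\tau$, the maximality of $\tau$ gives $\log Z_+(G'_t)\le tz_+/N+\log K$. For $t=N-\tau+l$, we get
\[
\log Z_+(G'_t)\le\frac{tz_+}N+\max_{h\in E}\big[\tilde\psi_h(N)-\tilde\psi_h(\tau)\big]+\max_{h\in E}\tilde\psi_h(l)+O(1)\le\frac{tz_+}N+O(1).
\]
The last step uses $\tilde\psi_h(l)\le\tilde\psi_h(\tau)$ and the fact that $\tilde\psi_h(\tau)$ varies by at most $1$ on $E$. Lemma \ref{extract} also gives $\log Z_-(G')\ge z_--O(\log N)$. Lemma \ref{stop} and \eqref{good} now yield $\ell_N\ge vN-O(\log N)$, and \eqref{ratio} proves a).

\smallskip
\emph{ad b)} Put $v_0=\Phi(1)$. By a), it suffices to show that $\ell_N\ge v_0N-O(1)$. Jensen's inequality gives
\[
\E^\pi[e^{-bR_N}]\ge\big(\E^\pi[e^{aR_N}]\big)^{-b/a}.
\]
Hence $\gamma(-b)\le\gamma(a)$. If equality holds, the claim follows by applying this inequality to a policy that is nearly optimal for the exponent $a$.

Suppose that $\gamma(-b)<\gamma(a)$, and put $q_0=a/(a+b)$. Since the cost is observed, $Z_+(h)^{1-q_0}Z_-(h)^{q_0}$ is comparable to $e^{-a\gamma(a)|h|}$ times the probability of $h$. Therefore $\Phi(q_0)=-a\gamma(a)$, and
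\[
2\eps:=q_0v_0-\Phi(q_0)=q_0b\big(\gamma(a)-\gamma(-b)\big)>0.
\]
Take $\pi$ with $Z_-(\pi_N)\ge e^{v_0N}/(2K)$. Let $G$ consist of the words $h\in\pi_N$ with $\Lambda(h_{\le t})\ge(v_0+\eps)t-c$ for all $t\le N$. By \eqref{qm} and \eqref{fekete}, the words that violate this at time $t$ have $Z_-$-mass at most
\[
K^2e^{v_0(N-t)}\sum_{g\in\pi_t}Z_-(g)\,e^{(1-q_0)((v_0+\eps)t-c-\Lambda(g))}\le K^3e^{v_0N-(1-q_0)c-\eps t}.
\]
So $Z_-(G)\ge e^{v_0N}/(4K)$ for a large fixed $c$. Moreover,
\[
Z_+(G_t)\le e^{c-(v_0+\eps)t}Z_-(\pi_t)\le Ke^{c-\eps t}.
\]
Lemma \ref{stop} completes the proof.
\end{proof}

\subsection{Logarithmic term and third theorem}

We now work on the information space of Afsardeir et al. For a pair of filters $x=(\theta^+,\theta^-)$, put
\[
m_\pm(x,u,y)=e^{-a\gamma(a)}\,\theta^\pm M_\pm(u,y)\mathbf 1 .
\]
Let $F(x,u,y)$ be the pair $(\theta^+M_+(u,y),\theta^-M_-(u,y))$, with both entries normalized. A set $\X$ of pairs is \emph{invariant} if every $F(\cdot,u,y)$ maps it into itself. For a function $f$ on $\X$, we write $\Delta f=f(F(x,u,y))-f(x)$.

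\begin{assumption}\label{reg}
The infimum in \eqref{Phi} is attained at some $q\in(1,\infty)$. There are a nonempty invariant set $\X$, bounded functions $f_0,\dots,f_3$ on $\X$, and constants $D,\sigma^2>0$ such that
\[
\omega=m_+^{1-q}m_-^q\,e^{\Delta f_0-qv}\qquad\text{and}\qquad\xi=\log(m_-/m_+)-v+\Delta f_1
\]
satisfy, uniformly in $x\in\X$ as $(\eta,\zeta)\to0$,
\begin{equation}\label{expand}
\sup_{u}\log\sum_y\omega\exp\Big(\eta\xi+\frac\zeta2\xi^2+\eta^2\Delta f_2+\zeta\Delta f_3\Big)
=\frac D2\eta^2+\frac{\sigma^2}2\zeta+O\big(|\eta|^3+|\zeta|^{3/2}\big).
\end{equation}
\end{assumption}

At $\eta=\zeta=0$, \eqref{expand} is the average-cost Bellman equation for $\Phi(q)$. The assumption asks that this equation can be perturbed to second order. Iterating \eqref{expand} with $\zeta=0$ gives
\[
\Phi(q+\eta)=(q+\eta)v+\tfrac D2\eta^2+O(|\eta|^3),
\]
so $D$ is the curvature of $\Phi$ at $q$. We verify the assumption in Proposition \ref{finite} and in Section 4.

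\begin{theorem}\label{thm3}
Under Assumption \ref{reg}, put $\alpha=3\sigma^2/(2D)$. Then
\[
\Pi_N=\kappa N+\frac{\alpha}{q(a+b)}\log N+O(1).
\]
\end{theorem}

Put $d_n=\frac\alpha q\log(n+1)$. For functions $W$ of $(x,r)\in\X\times\R$, define the Bellman operator in the shifted frame by
\[
T_n[W](x,r)=\sup_u\sum_y\omega\,W\big(F(x,u,y),\,r+\xi+d_n-d_{n-1}\big).
\]
It is monotone, subadditive and positively homogeneous. The next lemma replaces the ballot estimates that one would use for an uncontrolled random walk.

\begin{lemma}\label{barrier}
There are constants $r_0,n_0,c_0>0$ with the following properties.
\begin{enumerate}[label=\alph*)]
\item Let $B_0=\mathbf 1_{\{r\ge r_0\}}e^{-(q-1)r}$ and $B_n=\mathbf 1_{\{r\ge r_0\}}T_n[B_{n-1}]$. For each fixed $r$, we have $B_n(x,r)\lesssim n^{-\alpha}$.
\item For $n\ge n_0$ there are bounded functions $W_n\ge0$ that vanish unless $r\in[r_0,n^{5/8}]$ and satisfy $W_n(x,9r_0)>0$. If $n>n_0$ and $W_n(x,r)>0$, then
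\[
T_n[W_{n-1}](x,r)\ge W_n(x,r)+2c_0(n+1)^{-\alpha}e^{-qr}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We take first $r_0$ and then $n_0$ large. Put $\Omega_n=[r_0,n^{5/8}]$ and $\Omega'_n=[r_0/2,2n^{5/8}]$. The steps in the $r$-variable are bounded. So for $n>n_0$, one step from $\Omega_n$ ends in $\Omega'_{n-1}$.

\begin{enumerate}[wide]
\item \emph{Test functions.} Treat $n$ as a real variable, and let subscripts of $\varphi$ and $\chi$ denote derivatives. Define
\[
\varphi^0=\frac{\sigma^2}D\log r-\alpha\log n-\frac{r^2}{2Dn},\qquad
\chi=r^{-1/2}+r^2n^{-9/8}-8(3\sigma^2+1)n^{-1/8},\qquad\varphi^\pm=\varphi^0\pm\chi .
\]
Let $\mathcal N[\varphi]=\varphi_n-\frac{\sigma^2}2\varphi_{rr}-\frac D2\varphi_r^2$. Direct differentiation gives $\mathcal N[\varphi^0]=0$; this is where the value of $\alpha$ enters. It follows that $\mathcal N[\varphi^\pm]=\pm\mathcal L-\frac D2\chi_r^2$, where
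\begin{align*}
\mathcal L&=\chi_n-\frac{\sigma^2}2\chi_{rr}-\Big(\frac{\sigma^2}r-\frac rn\Big)\chi_r\\
&=\frac{\sigma^2}8r^{-5/2}+n^{-9/8}+\frac78r^2n^{-17/8}-\frac1{2nr^{1/2}} .
\end{align*}
Put $\mathcal E=r^{-5/2}+n^{-9/8}+r^2n^{-17/8}$ and $\delta=1/r+r/n$. We have
\[
n^{-1}r^{-1/2}=n^{-1/10}(r^{-5/2})^{1/5}(n^{-9/8})^{4/5}\le n^{-1/10}\mathcal E ,
\]
so $\mathcal L\gtrsim\mathcal E$ for large $n$. On $\Omega_n$ we also have
\[
\chi_r^2+\delta^3\lesssim r^{-3}+r^2n^{-9/4}\le(r_0^{-1/2}+n^{-1/8})\,\mathcal E.
\]

\item \emph{One step.} On $\Omega'_n$ put
\[
W_n^\pm(x,r)=\exp\big(\varphi^\pm+(\varphi_r^\pm)^2f_2(x)+\varphi^\pm_{rr}f_3(x)\big).
\]
Since $1/n\le\delta^2$, we have $d_n-d_{n-1}=O(\delta^2)$, and $|\partial_n^i\partial_r^j\varphi^\pm|\lesssim\delta^{2i+j}$ for $1\le i+j\le3$. Let $r\in\Omega_n$, and put $\eta=\varphi_r^\pm(n,r)$ and $\zeta=\varphi^\pm_{rr}(n,r)$. Taylor's formula gives
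\[
\log\frac{W^\pm_{n-1}(F,\,r+\xi+d_n-d_{n-1})}{W_n^\pm(x,r)}
=-\varphi^\pm_n+\eta\xi+\frac\zeta2\xi^2+\eta^2\Delta f_2+\zeta\Delta f_3+O(\delta^3).
\]
By \eqref{expand}, $\log(T_n[W^\pm_{n-1}]/W_n^\pm)=-\mathcal N[\varphi^\pm]+O(\delta^3)$. So Step 1 gives $c>0$ such that, for $n>n_0$ and $r\in\Omega_n$,
\begin{equation}\label{subsup}
T_n[W^+_{n-1}]\le W^+_n,\qquad T_n[W^-_{n-1}]\ge(1+c\,\mathcal E)W_n^- .
\end{equation}

\item \emph{Proof of a).} For small $\vartheta\ge0$, put $E_\vartheta=\exp(-\vartheta r+\vartheta^2f_2(x))$. Then $B_0\lesssim E_\vartheta$. By \eqref{expand} and $d_n\ge d_{n-1}$, we have $T_n[E_\vartheta]\le e^{D\vartheta^2/2+O(\vartheta^3)}E_\vartheta$. For $n^{5/8}\le r\le2n^{5/8}$, choose $\vartheta=r/(Dn)$. Then $n\vartheta^3=O(1)$, and
\[
B_n(x,r)\lesssim e^{-r^2/(2Dn)}\lesssim W_n^+(x,r),
\]
because $\chi\ge n^{1/8}-O(1)$ in this range. Also $B_n=0$ for $r<r_0$, and $B_{n_0}\lesssim W^+_{n_0}$ on $\Omega'_{n_0}$. Induction with \eqref{subsup} gives $B_n\lesssim W_n^+$ on $\Omega'_n$, with one constant for all $n\ge n_0$. This proves a).

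\item \emph{Proof of b).} Let $c_*=\exp(-r_0^{-1/2})$. On $\Omega'_n$ we have $\log(W_n^+/W_n^-)=2\chi+O(\delta^2)$. For large $r_0$ and $n\ge n_0$, this exceeds $r_0^{-1/2}$ on $\Omega'_n\setminus\Omega_n$. At $r=9r_0$ it is less than $r_0^{-1/2}$, since there $2r^{-1/2}=\frac23r_0^{-1/2}$. Define
\[
W_n=\mathbf 1_{\Omega_n}\max(W_n^--c_*W_n^+,0).
\]
Then $W_n(x,9r_0)>0$, and $W_n\ge W_n^--c_*W_n^+$ on all of $\Omega'_n$. Where $W_n>0$, subadditivity and \eqref{subsup} give
\[
T_n[W_{n-1}]\ge T_n[W^-_{n-1}]-c_*T_n[W^+_{n-1}]\ge W_n+c\,\mathcal E\,W_n^- .
\]
On $\Omega_n$ we have $r/n\le n^{-3/8}$. Therefore $\mathcal EW_n^-\gtrsim r^{-5/2}n^{-\alpha}e^{-qr/2}\gtrsim n^{-\alpha}e^{-qr}$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By \eqref{ratio}, we must show that $\ell_N=vN-d_N+O(1)$. Start the filters at some $x_0\in\X$. For a word $h$ of length $t\le N$, let $\omega(h)$ be the product of the weights $\omega$ along $h$. Let $\varrho(h)$ be the sum of the increments $\xi$ along $h$, plus $d_N-d_{N-t}$. The correctors telescope, and the initial filters matter only up to a factor $K$. Hence
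\begin{equation}\label{dict1}
\Lambda(h)=vt+\varrho(h)-d_N+d_{N-t}+O(1),\qquad
Z_+(h)\asymp\omega(h)e^{-q\varrho(h)}\Big(\frac{N+1}{N-t+1}\Big)^\alpha .
\end{equation}
If $N-t$ is bounded, it follows that
\begin{equation}\label{dict2}
Z_-(h)\asymp\omega(h)e^{-(q-1)\varrho(h)}N^\alpha e^{vN-d_N}.
\end{equation}

\emph{Upper bound.} We show by induction that $\ell_n\le\bar\ell_n:=vn-d_n+c$ for a large constant $c$. Any fixed finite set of horizons is covered by the choice of $c$. Assume the claim for $n<N$, and fix a policy $\pi$. Call $h\in\pi_N$ \emph{lost} if some prefix $g$ of length $t\ge1$ satisfies
\[
\Lambda(g)+\bar\ell_{N-t}+\log(2K^2)\le\bar\ell_N .
\]
Group the lost words by their shortest such prefix. The continuations of that prefix are the words of a policy with horizon $N-t$. By \eqref{qm} and the induction hypothesis, the $Z_-$-mass of each group is at most $\frac12e^{\bar\ell_N}$ times its $Z_+$-mass.

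If $h$ is not lost, \eqref{dict1} shows that all its prefixes satisfy $\varrho\ge-c_1$, where $c_1\ge0$ does not depend on $c$. By \eqref{dict2} and Lemma \ref{barrier}a), the total $Z_-$-mass of these words is
\[
\lesssim N^\alpha e^{vN-d_N}B_N(x_0,r_0+c_1)\lesssim e^{\bar\ell_N-c},
\]
with constants that do not depend on $c$. Since $Z_+(\pi_N)\ge1/K$, we obtain
\[
Z_-(\pi_N)/Z_+(\pi_N)\le\big(\tfrac12+O(e^{-c})\big)e^{\bar\ell_N}.
\]
This closes the induction when $c$ is large.

\smallskip
\emph{Lower bound.} Start at $(x_0,9r_0)$ with $n=N$, so that the position after the word $g$ is $r=9r_0+\varrho(g)$. As long as $n>n_0$ and $W_n>0$, choose an action that attains $T_n[W_{n-1}]$ up to $c_0(n+1)^{-\alpha}e^{-qr}$. Let $G$ be the set of generated words of length $N-n_0$ along which $W_n$ stays positive. Multiply the inequality of Lemma \ref{barrier}b) by $\omega(g)$, and sum it over all histories $g$ that have not been stopped. The sum telescopes. It shows that $G$ is nonempty and that
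\[
\sum_{t<N-n_0}\ \sum_{g\in G_t}\omega(g)(N-t+1)^{-\alpha}e^{-q\varrho(g)}\lesssim\sum_{h\in G}\omega(h).
\]
On $G$ the quantity $\varrho$ is bounded. So \eqref{dict1} and \eqref{dict2} give
\[
\sum_{t\le N-n_0}Z_+(G_t)\lesssim N^\alpha\sum_{h\in G}\omega(h),\qquad Z_-(G)\asymp e^{vN-d_N}N^\alpha\sum_{h\in G}\omega(h).
\]
By Lemma \ref{stop}, $\ell_{N-n_0}\ge vN-d_N-O(1)$. Since $n_0$ is fixed, this is the required bound.
\end{proof}

\subsection{Finite action sets}

Let $\A$ be finite, and let the infimum in \eqref{Phi} be attained at $q\in(1,\infty)$. Measure the distance between pairs of filters by the larger of the two Hilbert projective distances, truncated at a high level. By Birkhoff (1957), the maps $F(\cdot,u,y)$ are contractions with a common factor $\tau<1$. The functions $\log m_\pm$ are $1$-Lipschitz.

Let $\X$ be a nonempty compact invariant set, for example the union of the images of these maps. The operator
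\[
f\mapsto\max_u\log\sum_ym_+^{1-q}m_-^qe^{f\circ F}
\]
is nonexpansive in the supremum norm and preserves the Lipschitz bound $2q/(1-\tau)$. Schauder's theorem therefore gives a Lipschitz function $f_0$ that it fixes up to an additive constant. Iteration identifies this constant as $\Phi(q)=qv$. Hence $\max_u\sum_y\omega=1$ on $\X$.

\begin{proposition}\label{finite}
Suppose that this maximum is attained by a unique action $u^*(x)$ at each $x\in\X$. Suppose also that the Markov operator $\mathcal Pf=\sum_y\omega\,f\circ F$, taken with the action $u^*$, fixes no nonconstant continuous function. Then \eqref{expand} holds with $D=\sigma^2\ge0$. If $\sigma^2>0$, it follows that
\[
\Pi_N=\kappa N+\frac{3\log N}{2q(a+b)}+O(1).
\]
\end{proposition}

\begin{proof}
By compactness, $u^*$ is constant on all balls of some fixed radius, and the other actions satisfy $\sum_y\omega\le1-\eps$ for some $\eps>0$. So for small $\eta,\zeta$, the supremum in \eqref{expand} is attained at $u^*$.

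Let $[f]$ be the Lipschitz seminorm over pairs of points closer than that radius. Then $[\mathcal Pf]\le\tau[f]+O(\|f\|_\infty)$. By the theorem of Ionescu Tulcea and Marinescu (1950), a Markov operator with this property on a compact space is quasi-compact on the Lipschitz functions. Hence $I-\mathcal P$ is Fredholm of index zero. Its kernel consists of the constants, and its range contains no nonzero constant. So every Lipschitz function has the form $\mathrm{const}+(I-\mathcal P)f$ with $f$ Lipschitz.

We can therefore choose $f_1$ such that $\sum_y\omega\xi$, taken at $u^*$, is a constant $\bar\xi$. Iteration gives $\Phi(q+\eta)=(q+\eta)v+\bar\xi\eta+O(\eta^2)$. Since $q$ is an interior minimizer of $\Phi(q)/q$, we get $\bar\xi=0$. Next choose $f_2=f_3$ such that $\sum_y\omega(\xi^2/2+\Delta f_2)$ is a constant, and call it $\sigma^2/2$. Averaging over time shows that $\sigma^2\ge0$. Taylor's formula now gives \eqref{expand}.
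\end{proof}

\section{Numerical example}

\subsection{Task design}

Let $U=\sinh$, so that $a=b=1$. In each round a new state $s'=(s_1',s_2')$ is drawn uniformly from $\{-1,1\}^2$. The agent either \emph{waits} at no cost or \emph{opens} a door at cost $-s_1'+2s_2'$. One may think of $s_1'$ as a gain or loss of treasure, and of $s_2'$ as the effect of the tiger. We compare three signals: the whole state, the coordinate $s_1'$ alone, and nothing.

The rounds are independent, so the signal is irrelevant for a single exponential. In all three cases, $\gamma(\lambda)=0$ for $\lambda>0$ and $\gamma(\lambda)=\lambda^{-1}\log(\cosh\lambda\cosh2\lambda)$ for $\lambda<0$.

\subsection{Results}

If the whole state is seen, Theorem \ref{thm2}b) applies with $\kappa_0=-\frac12\log(\cosh1\cosh2)$. If nothing is seen, $R_N$ is symmetric under every policy, so $\Pi_N=0$.

If only $y=s_1'$ is seen, then $m_\pm=\frac12e^{\mp y}\cosh2$ for opening and $m_\pm=\frac12$ for waiting. Hence $\Phi(q)=\log(\cosh2\,\cosh(2q-1))$. The optimal order is $q=(1+t_*)/2$, where $t_*\approx1.337$ is the positive solution of
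\[
(1+t)\tanh t-\log\cosh t=\log\cosh2 .
\]
It follows that $\kappa=-\tanh t_*$. Assumption \ref{reg} holds with all $f_i=0$ and $D=\sigma^2=4/\cosh^2t_*$. With rounded coefficients, the three premiums are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Signal & Premium $\Pi_N$\\ \hline
whole state & $-0.879\,N+O(1)$\\
$s_1'$ only & $-0.871\,N+0.642\log N+O(1)$\\
none & $0$\\ \hline
\end{tabular}
\end{center}

If every round carries an additional fee of $0.875$, the agent accepts a long game in the first case and refuses it in the second. No exponential utility distinguishes the two games.

\medskip
\textbf{The constant $3/2$ holds on an open set of models.} Perturb $P$, $Q$ and $C$ slightly in the second case, so that the tiger may persist and the filters are no longer trivial. Then $\log m_\pm$ changes uniformly little. So does $\Phi(q')/q'$ for $q'\ge1$, and the optimal order stays near $q$. The rows of each $M_\pm(u,y)$ agree up to a factor close to $1$. Iterating the Bellman equation from two starting points therefore shows that $f_0$ has small oscillation. Hence opening remains the unique maximizer.

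A continuous function fixed by $\mathcal P$ attains its maximum and its minimum on closed sets that are invariant under $F(\cdot,\text{open},y)$. Both sets contain the fixed point of this contraction, so the function is constant. Finally, suppose that $\sigma^2=0$. Then $\xi$ vanishes on the support of an invariant measure, and this support contains the fixed points for both signals. At the fixed point for $y$, however, $\xi$ is close to $2y-v$, which cannot be near zero for both $y=\pm1$. So $\sigma^2>0$, and Proposition \ref{finite} applies.

\medskip
\textbf{Every smaller positive constant occurs.} Keep the signal $s_1'$, and let the agent open the door with a stake $u\in[\frac12,\frac32]$. The cost is $c(u)-us_1'+2s_2'$, where
\[
c(u)=\frac1{t_*}\log\frac{\cosh t_*u}{\cosh t_*}+\beta(u-1)^2,\qquad\beta>0 .
\]
Since $c(u)\ge-\frac12$, we still have $\gamma(1)=0$. For an order $q'$ and $t=2q'-1$, the stake $u$ gives
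\[
\log\sum_ym_+^{1-q'}m_-^{q'}=\Gamma(u,t):=\log\cosh2-tc(u)+\log\cosh tu .
\]
We have $\Gamma(u,t_*)=\Gamma(1,t_*)-t_*\beta(u-1)^2$. So $\Phi$ can only have increased, and it is unchanged at $q$. Hence $q$ and $\kappa$ are as before.

The maximum at $u=1$ is unique and nondegenerate. By the implicit function theorem, the left side of \eqref{expand} with all $f_i=0$ is smooth in $(\eta,\zeta)$. The expansion therefore holds with
\[
\sigma^2=4\Gamma_{tt},\qquad D=4\big(\Gamma_{tt}-\Gamma_{ut}^2/\Gamma_{uu}\big).
\]
At $(1,t_*)$ we have $\Gamma_{tt}=\cosh^{-2}t_*$, $\Gamma_{ut}=t_*\cosh^{-2}t_*$ and $\Gamma_{uu}=-2t_*\beta$. Thus
\[
\alpha=\frac32\cdot\frac{2\beta}{2\beta+t_*\cosh^{-2}t_*},
\]
which runs through $(0,3/2)$ as $\beta$ runs through $(0,\infty)$.

\section{Discussion}

The joint filter of Afsardeir et al.\ remains relevant over long horizons. When the cost is observed, a stop-loss policy attains the risk-averse and the risk-seeking optimum simultaneously, up to constant factors. When the cost is hidden, the histories that attract the risk-seeking term can also be expensive for the risk-averse term. The optimal R\'enyi order measures this conflict. The logarithmic term is the price of keeping the log-likelihood ratio above a stop-loss boundary until the horizon. It is smaller when the controller can steer this ratio at a quadratic cost.

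Some cases remain open. Positivity of the transitions enters through \eqref{qm}, and we have not treated reducible models. Theorem \ref{thm1} leaves out ties. If the optimal order is $1$ or $\infty$, or if $\Phi$ has a corner there, we prove for hidden costs only that the correction lies between $-O(1)$ and $O(\log N)$. We also do not know whether a finite POMDP can have $0<\alpha<3/2$. Near-ties between actions on the information space might have the same effect as a continuous stake.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Afsardeir, A., Kapetanis, A., Laschos, V., \& Obermayer, K. (2018). Risk-sensitive partially observable Markov decision processes as fully observable multivariate utility optimization problems. arXiv:1808.04478.

Alexander, K. S. (1997). Approximation of subadditive functions and convergence rates in limiting-shape results. \emph{Ann. Probab.}, 25.

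B\"auerle, N., \& Rieder, U. (2014). More risk-sensitive Markov decision processes. \emph{Math. Oper. Res.}, 39.

B\"auerle, N., \& Rieder, U. (2017). Partially observable risk-sensitive Markov decision processes. \emph{Math. Oper. Res.}, 42.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6.

Bramson, M. (1978). Maximal displacement of branching Brownian motion. \emph{Comm. Pure Appl. Math.}, 31.

Cavazos-Cadena, R., \& Hern\'andez-Hern\'andez, D. (2005). Successive approximations in partially observable controlled Markov chains with risk-sensitive average criterion. \emph{Stochastics}, 77.

Cavazos-Cadena, R., \& Hern\'andez-Hern\'andez, D. (2016). A characterization of the optimal certainty equivalent of the average cost via the Arrow--Pratt sensitivity function. \emph{Math. Oper. Res.}, 41.

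Dvoretzky, A., \& Motzkin, T. (1947). A problem of arrangements. \emph{Duke Math. J.}, 14.

Fleming, W. H., \& Hern\'andez-Hern\'andez, D. (1997). Risk-sensitive control of finite state machines on an infinite horizon I. \emph{SIAM J. Control Optim.}, 35.

Gerber, H. U. (1985). On additive principles of zero utility. \emph{Insurance Math. Econom.}, 4.

Gurel-Gurevich, O., Peres, Y., \& Zeitouni, O. (2014). Localization for controlled random walks and martingales. arXiv:1309.4512.

Hamel, F., Nolen, J., Roquejoffre, J.-M., \& Ryzhik, L. (2013). A short proof of the logarithmic Bramson correction in Fisher--KPP equations. \emph{Netw. Heterog. Media}, 8.

Han, T. S., \& Kobayashi, K. (1989). The strong converse theorem for hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 35.

Hayashi, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. \emph{IEEE Trans. Inform. Theory}, 55.

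Hobby, C. R., \& Rice, J. R. (1965). A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 16.

Howard, R. A., \& Matheson, J. E. (1972). Risk-sensitive Markov decision processes. \emph{Management Sci.}, 18.

Ionescu Tulcea, C. T., \& Marinescu, G. (1950). Th\'eorie ergodique pour des classes d'op\'erations non compl\`etement continues. \emph{Ann. of Math.}, 52.

Mu, X., Pomatto, L., Strack, P., \& Tamuz, O. (2024). Monotone additive statistics. \emph{Econometrica}, 92.

Shen, Y., Obermayer, K., \& Stannat, W. (2014). On average risk-sensitive Markov control processes. arXiv:1403.3321.

Shimkin, N., \& Shwartz, A. (1993). Guaranteed performance regions in Markovian systems with competing decision makers. \emph{IEEE Trans. Automat. Control}, 38.

Stettner, \L. (2023). Certainty equivalent control of discrete time Markov processes with the average reward functional. \emph{Systems Control Lett.}, 173.

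\endgroup
\end{document}
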